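# Undetectable Selfishness in Distributed Opportunistic Scheduling

Claude

*Autonomous unpublished manuscript*

***Abstract*—In Distributed Opportunistic Scheduling (DOS), a station learns its channel only by winning a contention, and it uses a fraction $q$ of the contentions that it wins. The DOC algorithm of Banchs et al. deters selfish stations by limiting their channel time, under the assumption that channel observations are independent. We determine how much of this protection can be retained when the selfish station has Rayleigh fading with arbitrary correlation. We assume exact channel measurements, and we let the other stations examine the complete timing of the channel activity, but not the data rates. An honest station transmits at a mean SNR of $1+\ln(1/q)$ times its average SNR. We prove that ($i$) in every sufficiently large network there is a block-fading multipath channel on which a selfish station raises this factor to $1/q$, while the timing has exactly the law of honest operation with independent observations, and ($ii$) no such undetectable strategy exceeds $(1+o(1))/q$, on any Rayleigh channel and in a network of any size. The $o(1)$ vanishes as the length $K$ of a transmission, in mini slots, grows. At honest access rates, allowing $\Delta$ nats of relative entropy per won contention multiplies both bounds by the root $s\ge1$ of $s-1-\ln s=\Delta$. With Shannon rates and a fixed average SNR, timing-based alarms with rare false positives therefore cannot hold the worst-case throughput gain below $(1-o(1))\ln K/\ln\ln K$. We give one alarm that enforces this order, with the same constant, on our examples and on all stationary Rayleigh channels with a spectral density.**

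## I. Introduction

Distributed Opportunistic Scheduling (DOS) [2] exploits fading without a central scheduler. Stations contend at random, the winner measures its channel, and it transmits only if the channel is good. Since each station controls its own contention, a selfish one can take more than its share.

Banchs, García-Saavedra, Serrano and Widmer [1] counter this with the DOC algorithm, which punishes any station that receives too much *channel time*. Their equilibrium result rests on the observation that a station cannot obtain more throughput without more channel time. This is true when channel observations are independent. When the channel has memory, a station can also choose *when* to spend its channel time. The simulation in [1, Section VI-G] finds a negligible gain from selfish configurations under Jakes' model, but it leaves open what a station can gain by predicting its channel.

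The natural way to strengthen DOC is to check, in addition, that the accesses of a station look random. In this paper we find the limit of this approach. Such checks cannot restore the equilibrium: a station can hide an exponential increase of its opportunistic SNR gain. They do, however, bound the gain independently of the number of stations, which counting accesses does not.

The closest prior work is [1]. Later studies of distributed scheduling over correlated channels, by simulation [3] or for a two-state Markov channel [4], consider cooperative stations. It is known that probing a block-fading channel yields a gain logarithmic in the coherence time [5], [6], but those schemes need not conceal their timing. Misbehavior detection [8], [9] concerns stations that gain by accessing the channel more often, and [8] measures their detectability by relative entropy. Undetectable deviations are a classical obstacle in repeated games [10]. Finally, if channel knowledge is free and slots are independent, channel-aware ALOHA [7] looks like coin flipping and has an SNR gain of order $\ln N$ with $N$ stations. Any bound independent of $N$ must therefore use the defining feature of DOS, that each measurement costs a contention. Our contributions are:

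1) We bound the SNR gain of any strategy in terms of its detectability, for every Gaussian covariance and every $N$, while the guarantee of [1] requires independent observations.
2) We construct, for large $N$, a channel and a strategy that attain this bound asymptotically in $K$, at every level of detectability. At level zero, the observable history has exactly the honest law.
3) We deduce the asymptotically best throughput guarantee of timing-based alarms, and we give an alarm that attains it without knowing the Doppler spectrum.

Several of our tools are borrowed. The upper bound controls selection bias by mutual information, as in [14], after a Gaussian perturbation in the spirit of [15]. The alarm uses the method of mixtures [16]. The construction adapts the inconspicuous insider of [12] and the idea of posterior matching [13].

Section II describes the model. Section III proves the upper bound and Section IV presents the selfish strategy. Section V applies both to the repeated game, and Section VI concludes.

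## II. System Model and Honest Operation

### A. System Model

We follow [1]. There are $N\ge2$ stations, time is counted in mini slots, and a data transmission lasts an integer number $K=\mathcal T/\tau\ge1$ of slots. A slot not occupied by data is a *contention slot*. A contention succeeds if exactly one station contends, and we call it a *probe* of that station.

We single out a station $k$. A probe in slot $t$ reveals its complex channel gain $h(t)$ exactly, and it has no other access to $h$. It may then give up, or transmit during the next $K$ slots and deliver $KR(|h(t)|^2)$ bits, where
$$R(x)=W\log_2(1+\rho x).$$
A *Rayleigh channel* is any zero-mean, circularly symmetric, jointly Gaussian sequence with $E|h(t)|^2=1$. It need not be stationary. Station $k$ knows its covariance and may follow any causal randomized strategy.

Every other station $i$ contends with probability $p_i$, using private coins. Its observations are independent of each other and of $h$, so it uses each probe independently with some probability $q_i$.

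The throughput of $k$ is its expected number of bits in $n$ slots, divided by $n$. Its *SNR gain* is the expected sum of $|h(t)|^2$ over its transmissions, divided by their expected number. Upper bounds refer to the limit superior as $n\to\infty$, and lower bounds to the limit inferior.

### B. Honest Throughput

Let $p_{s,i}=p_i\prod_{j\ne i}(1-p_j)$. At the point of operation of [1, Section II], $\sum_ip_{s,i}=1/e$ and $p_{s,i}(e+Kq_i)$ does not depend on $i$. The channel time of a station is $e$ per probe plus $K$ per transmission.

Write $p=p_k$, $q=q_k$, $\beta=\prod_{j\ne k}(1-p_j)$ and $\sigma=p\beta$. If $k$ is honest and has independent observations, it makes $\lambda$ probes per slot, where
$$\lambda=\frac{\sigma}{1+K\sum_ip_{s,i}q_i}=\frac1{N(e+Kq)},\qquad \sigma\le(K+1)\lambda. \tag{1}$$
It transmits when $|h|^2\ge\bar x=\ln(1/q)$, so its SNR gain is $1+\bar x$. With $\xi$ a unit exponential variable, its throughput is
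$$r^*=Kq\lambda\,E R(\bar x+\xi)\le Kq\lambda\,R\big(1+\ln(1/q)\big). \tag{2}$$

The threshold equation [1, Eq. (18)] reads $qE[R(\bar x+\xi)-R(\bar x)]=eR(\bar x)/K$. Hence $q\in(0,1)$ depends only on $K$ and $\rho$. For fixed $\rho$ and $K\to\infty$, this equation forces $\bar x\to\infty$ and then gives $Kq\sim e\bar x\ln\bar x$. Therefore
$$\ln(1/q)\sim\ln K,\qquad Kq\sim e\ln K\ln\ln K,\qquad Nr^*\sim W\log_2\ln K. \tag{3}$$

We also need that each $Np_i$ lies between two positive constants depending only on $K$. The numbers $x_i=p_i/(1-p_i)$ are proportional to the $p_{s,i}$, so their ratios are at most $\kappa=1+K/e$. Their sum $x$ satisfies
$$ex=\prod_i(1+x_i)\ge\sum_{i<j}x_ix_j\ge \frac{x^2}{4\kappa^2}.$$
It follows that $1/(e\kappa N)\le p_i\le4e\kappa^3/N$. In particular, for large $N$ a contention slot is idle, or holds a collision, with probabilities bounded away from zero.

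The value $r^*$ remains the right benchmark under correlated fading: honest play yields $(1+o(1))r^*$ on every Rayleigh channel as $N\to\infty$. Indeed, given $h$, an honest station has not contended in the last $w$ slots with probability $1-O(w/N)$. During those slots the busy state forgets its past, up to an error exponentially small in $w$. Thus the probability that a late slot is a contention slot, given $h$, is $\lambda/\sigma+o(1)$ uniformly in $h$.

### C. Detectability

The *public history* $O^n$ records whether each of the first $n$ slots was idle, a collision, occupied by data, or a probe. For a probe, it also records the station and whether it transmitted. Let $Q_n$ be the law of $O^n$ when $k$ is honest and has independent observations, and let $P_n$ be its actual law.

A strategy is *undetectable* if $P_n=Q_n$ for all $n$. More generally, using relative entropy as in [8], [11], it is *$\Delta$-covert* if
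$$\mathrm{KL}(P_n\|Q_n)\le\Delta\lambda n+o(n).$$
For $x\ge0$, let $s(x)\ge1$ be the solution of
$$s-1-\ln s=x. \tag{4}$$
The function $s$ is continuous, increasing and unbounded, with $s(0)=1$.

## III. Upper Bound on the Selfish Gain

### A. Rationale behind the bound

If random-looking probes fall on large values of $h$, the history must carry information about $h$. This alone does not give a bound independent of $N$, since the position of a probe can carry about $\ln N$ nats. We therefore consider a noisy copy $y$ of the channel, in which the noise has the same covariance as the channel. Slots that are very good for $h$ are also good for $y$, but each probe reveals only a bounded amount about $y$.

### B. Information obtained from a probe

**Lemma 1.** *Let $h$ be zero-mean, circularly symmetric and Gaussian, with any covariance. Let $h'$ be a copy of $h$ independent of everything else, and let $y=\sqrt\gamma\,h+\sqrt{1-\gamma}\,h'$ with $0<\gamma<1$. If station $k$ makes $S$ probes in expectation in $n$ slots, then*
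$$I(O^n;y)\le -S\ln(1-\gamma).$$

*Proof:* We may restrict all processes to the first $n$ slots, and we understand $y$ in this way. Let $\Gamma$ be the covariance of $h$. Let $V$ collect the coins of all stations and the channels of the other stations, so that $V$ is independent of $(h,y)$. Let $H_i$ be the value returned by the $i$-th probe, or $0$ if there is no such probe.

Given $V$, the existence and the slot $t_i$ of the $i$-th probe are determined by $H_1,\dots,H_{i-1}$, and $O^n$ is determined by all the $H_i$. Hence
$$I(O^n;y)\le\sum_{i=1}^nI(H_i;y\mid V,H_1,\dots,H_{i-1}).$$

Fix $V,H_1,\dots,H_{i-1}$ such that the $i$-th probe exists. This fixes $t_1,\dots,t_i$, and it conditions $h$ only on its values at $t_1,\dots,t_{i-1}$. Thus $H_i$ is Gaussian, with a variance $v$ given by a Schur complement of $\Gamma$. Given $y$, the process $h$ is Gaussian with covariance $(1-\gamma)\Gamma$, so the same conditioning leaves $H_i$ with variance $(1-\gamma)v$. The conditional information is therefore $-\ln(1-\gamma)$ if $v>0$, and $0$ otherwise. Summing over $i$ proves the lemma. ∎

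### C. A test statistic

Let $\chi_t$, $A_t$ and $B_t$ indicate, respectively, that slot $t$ is a contention slot, a probe of $k$, and a probe after which $k$ transmits. Set
$$\theta=\frac K{K+1},\qquad L=3\ln(K+1),\qquad \varphi(z)=\theta\,(|z|^2-L)^+ .$$
For a given Rayleigh channel law, define
$$G_n(y)=\sum_{t\le n}\Big[A_t\varphi(y(t))-\sigma\chi_t\big(e^{\varphi(y(t))}-1\big)\Big],\qquad \Lambda_n=E_{\tilde y}\,e^{G_n(\tilde y)}. \tag{5}$$
The expectation is over a fresh sample $\tilde y$ of that law, with the history held fixed. Thus $\Lambda_n$ is a function of $O^n$.

Suppose that $\Pr(A_t=1\mid O^{t-1})\le\sigma\chi_t$ for all $t$, as is the case for an honest station on any channel. Since $(1+x)e^{-x}\le1$, the process $e^{G_n(y)}$ is a supermartingale for each fixed $y$. Hence $\Lambda_n$ is a nonnegative supermartingale with $\Lambda_0=1$.

The next theorem shows that a station which keeps this statistic small collects little more than one unit of channel power per probe.

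**Theorem 1.** *Consider any Rayleigh channel, its statistic $\Lambda$, and any strategy. Let $\nu\le n$ be a function of $O^n$. Suppose that the expected numbers of probes and of transmissions of $k$ in $n$ slots are at most $S$ and $T$, where $S\ge\lambda n$. If $E\ln\Lambda_\nu\le\Delta S$ with $\Delta\ge0$, then*
$$\mathcal E:=E\sum_{t\le\nu}B_t|h(t)|^2\le\Big(1+\frac1K\Big)\,S\;s\Big(\Delta+\frac{LT}S+\frac1K\Big). \tag{6}$$

*Proof:* Take $y$ as in Lemma 1. It has the same law as $h$. We use the Donsker–Varadhan inequality
$$E_PF\le\mathrm{KL}(P\|P')+\ln E_{P'}e^F. \tag{7}$$
Apply it to $F=G_\nu$, with $P$ the law of $y$ given $O^n$ and $P'$ its unconditional law. Averaging over $O^n$ gives
$$E\,G_\nu(y)\le I(O^n;y)+E\ln\Lambda_\nu\le S\big(\Delta-\ln(1-\gamma)\big). \tag{8}$$

Since $|y(t)|^2$ is a unit exponential variable, $E[e^{\varphi(y(t))}-1]=K/(K+1)^3$. By Eq. (1), the subtracted terms in $G_\nu(y)$ have total expectation at most $\sigma nK/(K+1)^3\le S/K$.

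For the other terms, we use $A_t\ge B_t$ and the independence of $h'$ from $(h,O^n)$:
$$E\sum_{t\le\nu}A_t\varphi(y(t))\ge\theta\,E\sum_{t\le\nu}B_t\big(|y(t)|^2-L\big)\ge\theta\gamma\mathcal E-LT .$$
With $x=\Delta+LT/S+1/K$, Eq. (8) now yields
$$\theta\mathcal E\le S\,\frac{x-\ln(1-\gamma)}\gamma .$$
Choose $\gamma=1-1/s(x)$. By Eq. (4) the fraction equals $s(x)$, which proves Eq. (6). ∎

Since $R$ is concave with $R(0)=0$, the transmissions counted in $\mathcal E$ deliver in expectation at most
$$KT\,R(\mathcal E/T)\ \text{ bits}. \tag{9}$$

**Corollary 1.** *Let $\delta=qL+1/K$, $U=(1+1/K)\,s(\Delta+\delta)/q$ and $\varepsilon\ge0$. On any Rayleigh channel and for any $N$, a $\Delta$-covert strategy whose long-run probe and transmission rates are at most $(1+\varepsilon)\lambda$ and $(1+\varepsilon)q\lambda$ has throughput at most*
$$(1+\varepsilon)Kq\lambda\,R(U).$$
*An undetectable strategy satisfies this with $\Delta=\varepsilon=0$, and its SNR gain is at most $U$.*

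*Proof:* By Eq. (7) and the supermartingale property under $Q_n$, we have $E\ln\Lambda_n\le\mathrm{KL}(P_n\|Q_n)$. Apply Eqs. (6) and (9) with $\nu=n$, $S=(1+\varepsilon)\lambda n+o(n)$ and $T=qS$. An undetectable strategy has exactly the honest rates. ∎

By Eq. (3), $\delta\to0$ as $K\to\infty$, so that $U=(1+o(1))\,s(\Delta)/q$.

## IV. An Undetectable Selfish Strategy

We now show that the value $s(\Delta)/q$ can be reached. We describe the channel and the strategy first, and then analyze them.

### A. Rationale behind the strategy

A channel with $D$ paths is strong when the phases of its paths align. After $D$ probes a station knows the path gains, and it can wait for an aligned slot. Repeating the same alignment would be noticed. Instead, the station spreads one alignment over $m$ transmissions. The phases of each path at these transmissions are independent and uniform, but their *sum* is correlated with the path gain, which nobody else knows.

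This gives every transmission a mean amplitude of about $\sqrt{D/m}$. As there are $1/q$ probes per transmission, $D/m$ can be close to $1/q$. The probes made while one set of gains is exploited serve to learn the next set.

### B. Channel design

The parameters are a small rational $\eta>0$ and integers $J\ge1$ and $m\ge3$. Put
$$D=\lfloor(1-\eta)m/q\rfloor,\qquad \ell=\lceil m/(q\lambda)\rceil .$$
Fix once and for all points $z_1,z_2,\dots$ of the unit circle that are algebraically independent over the rationals. Almost every choice has this property.

Time is divided into *frames*, each made of *epochs* $v=0,\dots,J$ of $\ell$ slots. For each frame, draw fresh independent standard complex Gaussian vectors $g_1,\dots,g_J\in\mathbb C^D$. In epoch $v$, let
$$h(t)=\frac1{\sqrt D}\sum_{d=1}^Da_{v,d}\,z_d^{\,t}, \tag{10}$$
where
$$a_0=g_1,\qquad a_v=\sqrt{1-\eta}\,g_v+\sqrt\eta\,g_{v+1}\quad(0<v<J),\qquad a_J=g_J.$$
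This is a Rayleigh channel.

For distinct slots $t_1,\dots,t_D$, the determinant of $(z_d^{t_i})$ is a nonzero integer polynomial evaluated at the $z_d$, so it does not vanish. Hence any $D$ probes in epoch $v$ determine $a_v$. We call the station *informed* in epoch $v\ge1$ if it made at least $D$ probes in every earlier epoch of the frame. By induction, it then knows $g_v$ when the epoch starts. Whether it is informed is a function of the public history.

Divide the unit circle into $m$ equal arcs centered at the $m$-th roots of unity. This divides the $D$-dimensional torus into $M=m^D$ *cells*, which we identify with their centers. Let $c(t)$ be the cell containing $(z_1^t,\dots,z_D^t)$. No nontrivial monomial in the $z_d$ equals $1$. By Weyl's equidistribution theorem, each cell therefore has asymptotic frequency $1/M$, uniformly in the starting slot.

### C. Choice of the targets

The following lemma correlates $m$ phases with one path gain.

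**Lemma 2.** *Let $s\ge1$ and $\eta>0$. There is a constant $b$ such that, for all large $m$, a standard complex Gaussian $g$ and random $m$-th roots of unity $u_1,\dots,u_m$ can be defined jointly so that:*

*($i$) their joint law is invariant under permutations of the $u_i$;*

*($ii$) with respect to the uniform law, the law of $(u_1,\dots,u_m)$ has density at most $b$ and relative entropy at most $s-1-\ln s$;*

*($iii$) $|\sqrt m\,E[gu_1]-\sqrt s|\le\eta$.*

*Proof:* Let $Y=m^{-1/2}\sum_iu_i$. Under the uniform law, $Y$ tends in law to $\mathcal{CN}(0,1)$ and has bounded fourth moments. We give $(u_i)$ a density proportional to $\psi(Y)$.

If $s=1$, take $\psi=1$. Otherwise take $s'\in(1,s)$ with $\sqrt s-\sqrt{s'}<\eta/2$, and let
$$\psi(w)=\exp\big((1-1/s')\min(|w|^2,H)\big).$$
As $H\to\infty$, the law $\mathcal{CN}(0,1)$ reweighted by $\psi$ converges to $\mathcal{CN}(0,s')$, together with its second moment. Its relative entropy with respect to $\mathcal{CN}(0,1)$ converges to $s'-1-\ln s'<s-1-\ln s$. Fix a large $H$.

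In both cases $\psi$ is bounded, continuous and at least $1$. Hence ($ii$) holds for all large $m$. Weak convergence with convergence of second moments implies convergence in quadratic Wasserstein distance. For large $m$ we can therefore couple $Y$ with a standard Gaussian $g$ so that $E|Y-\sqrt s\,\bar g|^2\le\eta^2$.

Drawing $g$ from its conditional law given $Y$ ensures ($i$). Then $\sqrt mE[gu_1]=E[gY]$, and the Cauchy–Schwarz inequality gives ($iii$). ∎

Take $s=s(\Delta)$. For each epoch $v\ge1$ and independently for each path $d$, draw $(u_{d,1},\dots,u_{d,m})$ from its conditional law in Lemma 2 given $g=g_{v,d}$. The *targets* of the epoch are the cells
$$C_i=(u_{1,i},\dots,u_{D,i}),\qquad i=1,\dots,m.$$
An informed station can draw them when the epoch starts. For the analysis, we regard them as drawn in every epoch $v\ge1$. The target lists of different epochs are independent.

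### D. Contention rule

In each contention slot the station takes one of three actions. It makes an attempt that it will give up, with probability $p(1-q)$. It makes a *data attempt*, which it will use if it succeeds, with probability $\alpha_t$. Otherwise it stays silent.

The station *pursues* $C_i$ if it is informed and has made exactly $i-1<m$ transmissions in the current epoch. It then maintains a probability vector $\mu_t$ on the cells, and sets
$$\alpha_t=pq\,\frac{\mathbf 1\{c(t)=C_i\}}{\mu_t(c(t))}\qquad\text{if }\mu_t(c(t))\ge\frac1{2M}. \tag{11}$$
If this inequality fails, or if no target is pursued, it sets $\alpha_t=pq$. These are valid probabilities for large $N$.

The vector $\mu_t$ is a function of the public history, defined recursively. It is the conditional law of the pursued target given $O^{t-1}$ in the *reference experiment*, in which the same rule is run with independent uniform targets.

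**Lemma 3.** *This strategy satisfies $\mathrm{KL}(P_n\|Q_n)\le\Delta\lambda n$ for every $n$. In particular, it is undetectable if $\Delta=0$.*

*Proof:* In the reference experiment, Eq. (11) gives $E[\alpha_t\mid O^{t-1}]=pq$ in every contention slot. Given the public history, each action of $k$ thus has its honest probability. The history of the reference experiment therefore has law $Q_n$.

The channel affects the history only through the targets. Hence $P_n$ and $Q_n$ are the outputs of the same Markov kernel, applied to the actual and to the uniform targets. By Lemma 2, one target list has relative entropy at most $D\Delta\le\Delta\lambda\ell$. The first epoch has no targets, so at most $n/\ell$ lists affect $O^n$. The data processing inequality completes the proof. ∎

### E. Throughput analysis

**Theorem 2.** *Fix $K$, $\rho$, $\Delta\ge0$ and $\varepsilon>0$. For all sufficiently large $N$ there are a channel of the form (10) and a $\Delta$-covert strategy, undetectable if $\Delta=0$, such that:*

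*($i$) the long-run probe and transmission rates are within a factor $1\pm\varepsilon$ of $\lambda$ and $q\lambda$;*

*($ii$) the SNR gain is at least $s(\Delta)/q$;*

*($iii$) the long-run throughput is at least $Kq\lambda\,R(s(\Delta)/q)$, both in expectation and almost surely.*

*Proof:* Covertness is Lemma 3. We study one frame, and all estimates hold uniformly over frames, conditionally on everything that precedes the frame. In Steps 1–3 we fix $\eta,J,m$ and let $N\to\infty$. A frame then has $\Theta(N)$ slots, and $p=\Theta(1/N)$.

*Step 1: the cells are equally available.* Classify the slots into five types: occupied by data, collision, probe given up by $k$, probe used by $k$, and all others. Let $f_o$ be the stationary frequency of type $o$ under the honest law. We claim that, with probability tending to $1$, every interval $I$ of the frame satisfies
$$\#\{t\in I:\ t\text{ has type }o,\ c(t)=c\}=f_o|I|/M+o(N) \tag{12}$$
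for all types $o$ and cells $c$, with an error uniform in $I$.

Under the honest law, the remaining busy time is a Markov chain on $\{0,\dots,K\}$. From any state, it is at $0$ after $K$ steps with probability bounded below uniformly in $N$. It therefore mixes geometrically, at a uniform rate. The count in Eq. (12) thus has mean $f_o\#\{t\in I:c(t)=c\}+O(1)$ and variance $O(N)$. Weyl's theorem and Chebyshev's inequality give Eq. (12) for intervals with endpoints on any fixed finite grid of fractions of the frame. Refining the grid gives it for all intervals.

By Lemma 2, the actual law of the history of the frame has density at most $b^{JD}$ with respect to the honest law. This bound does not depend on $N$, so the claim also holds under the actual law.

*Step 2: $\mu_t$ stays nearly uniform.* In the reference experiment, a target that has not yet been pursued is independent of the history. So $\mu_t$ is uniform at the slot $t_0$ where a pursuit starts. For an outcome $o$ of a contention slot other than a transmission of $k$, let
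$$\zeta(o)=\frac{\Pr(o\mid\text{data attempt})-\Pr(o\mid\text{silence})}{\Pr(o)},$$
where the denominator is the honest probability. Put $\zeta=0$ in slots occupied by data.

The value of $\zeta$ is $-1/(1-p)$ for an idle slot or a probe of another station. It is $0$ for a probe given up by $k$, and it lies in $[0,1/\Pr(\text{collision})]$ for a collision. Hence $\zeta$ depends only on the type of the slot and is bounded uniformly in $N$.

While the pursuit continues and Eq. (11) applies, Bayes' rule gives
$$\mu_{t+1}(c)=\mu_t(c)+pq\,\zeta_t\big(\mathbf 1\{c(t)=c\}-\mu_t(c)\big).$$
The deviation $w_t=\mu_t(c)-1/M$ therefore satisfies
$$w_t=pq\sum_{j=t_0}^{t-1}\zeta_j\Big(\mathbf 1\{c(j)=c\}-\frac1M\Big)-pq\sum_{j=t_0}^{t-1}\zeta_jw_j .$$
On the event (12), the first term is $o(1)$ uniformly in $t$. Also $pq\sum_j|\zeta_j|=O(1)$ over the frame. The discrete Gronwall inequality gives $w_t=o(1)$. In particular, on this event the condition in Eq. (11) never fails for large $N$.

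*Step 3: the numbers of probes and transmissions.* Given the past and the targets, slot $t$ starts a transmission of $k$ with probability $\chi_t\beta\alpha_t$. Contention slots have honest frequency $\lambda/(p\beta)$. By Steps 1 and 2, these probabilities sum to $q\lambda|I|+o(1)$ over any interval $I$ in which a single target, or none, is pursued.

An epoch consists of at most $m+1$ such intervals. So the sum over an epoch tends to $m$ in probability. The corresponding sum for all probes tends to $m/q$. Both sums are bounded by a constant independent of $N$, since $\alpha_t\le2Mpq$.

Each count differs from its sum of conditional probabilities by a martingale, whose variance is at most the expectation of that sum. Hence the numbers of transmissions and of probes in an epoch have means tending to $m$ and $m/q$, and variances at most $m+o(1)$ and $m/q+o(1)$. Since $q\lambda\ell\to m$, this proves ($i$).

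By Chebyshev's inequality, the station is informed in all epochs $v\ge1$ except with probability $Jq/(\eta^2m)+o(1)$. The expected shortfall of its transmissions in an epoch below $m$ is at most $\sqrt m+o(1)$. Say that $C_i$ is *hit* if the $i$-th transmission of the epoch starts from a slot with $c(t)=C_i$. It follows that the expected fraction of targets not hit tends to $0$ as $N\to\infty$ and then $m\to\infty$.

*Step 4: the channel at a target.* In epoch $v\ge1$, let $X_i=D^{-1/2}\sum_da_{v,d}u_{d,i}$. If $C_i$ is hit in slot $t$, then $|h(t)-X_i|\le\pi\|a_v\|/m$. This bound has expectation at most $\pi\sqrt D/m$, which tends to $0$ with $m$.

The sum $X=D^{-1/2}\sum_dg_{v,d}u_{d,i}$ has independent terms distributed as $gu_1/\sqrt D$. By Lemma 2, its mean is within $O(\eta)$ of $\sqrt{s/q}$ for large $m$. Moreover $|gu_1|=|g|$, $E[gu_1]\to0$, and
$$\big|E[(gu_1)^2]\big|=\Big|E\Big[g^2\,\frac1m\sum_iu_i^2\Big]\Big|\le\sqrt{2b/m}\to0 .$$
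By the central limit theorem, $X-EX$ tends in law to a standard complex Gaussian $Z$.

For $v=J$ we have $X_i=X$. For $v<J$ we have $X_i=\sqrt{1-\eta}\,X+\sqrt\eta\,Z'$, with $Z'$ standard Gaussian and independent of $X$. Together with Step 3, this shows that every bounded Lipschitz $F\ge0$ satisfies
$$E\sum_{t\in\text{frame}}B_tF(h(t))\ge Jm\Big(EF\big(\sqrt{s/q}+Z\big)-O(\eta)-o(1)\Big), \tag{13}$$
where $o(1)$ refers to $N\to\infty$ followed by $m\to\infty$.

*Step 5: conclusion.* The functions $|z|^2$ and $R(|z|^2)$ have strictly positive Laplacian. Their means at $\sqrt{s/q}+Z$ therefore strictly exceed $s/q$ and $R(s/q)$. Truncating them at a large constant gives bounded Lipschitz functions for which these strict inequalities persist.

A frame has $(J+1)\ell$ slots and $(J+1)m+o(1)$ expected transmissions. Choose $\eta$ small, and then $J$, $m$ and $N$ large, in this order. Eq. (13) then yields ($ii$), and ($iii$) in expectation. The sums in Eq. (13) are bounded and the estimate holds conditionally on earlier frames. The strong law for martingale differences thus gives ($iii$) almost surely. ∎

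The coupling between epochs is only needed for the sharp constant. For $J=1$, Eq. (10) is an ordinary multipath channel whose path gains are redrawn independently in each frame. The same proof then gives half of the throughput in ($iii$).

## V. Game Theoretic Analysis

Theorem 5 of [1] states that, with independent observations, no strategy obtains more than $r^*$ against DOC. We now ask by what factor this guarantee has to be relaxed when observations may be correlated.

### A. Limits of timing-based schemes

Counting accesses gives no finite factor. Since $s(\Delta)$ is unbounded, Theorem 2 provides, for fixed $K$ and large $N$, any multiple of $r^*$ with a channel time within a factor $1\pm\varepsilon$ of the honest one.

We therefore allow more general monitoring. A *timing-based scheme* keeps the stations at the point of operation until an alarm is raised, after which any punishment may follow. The alarm may depend on the public history in an arbitrary way, but it is not told the channel covariance of $k$. Its *false alarm probability* is the probability that it is ever raised when $k$ is honest and has independent observations.

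**Corollary 2.** *Fix $K$ and $\rho$, and let $N$ be sufficiently large. There are a channel of the form (10) and a strategy with the following property. Against any timing-based scheme with false alarm probability $\alpha$, with probability $1-\alpha$ no alarm is ever raised and the long-run throughput is at least*
$$\frac{R(1/q)}{R(1+\ln(1/q))}\;r^* .$$
*This factor exceeds $1$ for all $K$ and $\rho$. For fixed $\rho$, it is $(1+o(1))\ln K/\ln\ln K$ as $K\to\infty$.*

*Proof:* Use Theorem 2 with $\Delta=0$. Up to the alarm, the system coincides with one that has no alarm, and the history of the latter has the honest law. The alarm thus has probability $\alpha$. On the complementary event, Theorem 2($iii$) and Eq. (2) give the bound. The last two claims follow from $1/q>1+\ln(1/q)$ and Eq. (3). ∎

This deviation leaves the throughput of the other stations unchanged. What it shows is that honest play is not a best response.

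### B. A matching scheme

Consider the stationary Rayleigh channels whose spectral density on $[-\frac12,\frac12]$ is a step function with rational endpoints and values, together with all channels of the form (10). This family is countable. Let $\Lambda^{(1)},\Lambda^{(2)},\dots$ be the corresponding statistics (5).

Fix $\alpha\in(0,1)$ and $C>0$. The scheme raises its alarm at the first slot $t$ at which

- (a) $\sum_j2^{-j}\Lambda_t^{(j)}\ge1/\alpha$, or
- (b) the accumulated channel time of $k$ exceeds $t/N+Ct^{2/3}$.

After the alarm, the other stations contend with probability $1$, so $k$ makes no further probes.

An honest station triggers (a) with probability at most $\alpha$, whatever its channel. This is the maximal inequality for the nonnegative supermartingale of Section III-C. Any station can avoid (b) by staying silent when it is close to its allowance.

With independent observations, the honest channel time minus $t/N$ is a centered additive functional of a finite ergodic Markov chain. It is therefore almost surely $o(t^{2/3})$. For large $C$, the false alarm probability is thus at most $2\alpha$.

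**Theorem 3.** *Let the channel of $k$ be a stationary Rayleigh channel with a spectral density, or a channel of the form (10). Against this scheme, for every $N$, every strategy has throughput at most*
$$\frac1N\,R\left(\frac{K+1}e\;s\Big(\frac{eL+1}K\Big)\right). \tag{14}$$
*For fixed $\rho$ and $K\to\infty$, this is $(1+o(1))\,r^*\ln K/\ln\ln K$.*

*Proof:* Suppose first that the channel is the $j$-th member of the family. Let $\nu$ be the last slot before the alarm, or $n$ if there is no alarm by slot $n$. By (a), $\ln\Lambda^{(j)}_\nu\le\ln(2^j/\alpha)$. By (b), we may take
$$S=\frac n{eN}+o(n),\qquad T=\frac n{KN}+o(n).$$
The proofs of Lemma 1 and Theorem 1 allow the other stations to react to the history, so Theorem 1 applies with $\Delta=o(1)$.

At most one transmission starts after slot $\nu$. It adds at most $E\max_{t\le n}|h(t)|^2\le1+\ln n$ to $\mathcal E$. Eqs. (6) and (9) now give Eq. (14).

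Next let $h$ have an arbitrary spectral density $f$. Given $\varepsilon>0$, choose a step density $f'$ in the family with $\int|f-f'|\le\varepsilon$. Write $h=h_1+h_2$, with independent Gaussian components of densities $\min(f,f')$ and $(f-f')^+$. Let $h_1'$ be an independent copy of $h_1$, and let $h_3$ be a further independent Gaussian process of density $(f'-f)^+$. Then
$$y=\sqrt\gamma\,h_1+\sqrt{1-\gamma}\,h_1'+h_3$$
has density $f'$.

Apply Lemma 1 to $h_1$, including $h_2$ in $V$. Adding the independent process $h_3$ cannot increase information, so $I(O^n;y)\le-S\ln(1-\gamma)$. The proof of Theorem 1, with this $y$ and the statistic of $f'$, gives the same bound as before for $E\sum_tB_t|h_1(t)|^2$. On the other hand, $E\sum_{t\le n}|h_2(t)|^2\le\varepsilon n$. Combining the two by Minkowski's inequality, and letting $n\to\infty$ and then $\varepsilon\to0$, proves Eq. (14).

The asymptotic form follows from Eq. (3) and $(eL+1)/K\to0$. ∎

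Corollary 2 and Theorem 3 match. Over all network sizes and the channels of Theorem 3, the smallest factor that a timing-based scheme can guarantee, as its false alarm probability tends to zero, is $(1+o(1))\ln K/\ln\ln K$. The upper bound covers Jakes' spectrum with an unknown Doppler frequency.

## VI. Conclusions

The guarantee of DOC, that a selfish station gains nothing, cannot be extended to all correlated Rayleigh channels by monitoring the timing of accesses more closely. An undetectable station can raise its SNR gain from $1+\ln(1/q)$ to $1/q$. For long transmissions it can do asymptotically no better, and each level of detectability $\Delta$ multiplies this limit by $s(\Delta)$. A single sequential test enforces the corresponding throughput bound, for every network size, on all stationary Rayleigh channels with a spectral density.

The lower bound is a worst-case result. Its channel depends on $N$ and is block fading rather than stationary, and the strategy needs exact measurements and a very large network. It therefore does not contradict the simulation in [1], and we have not shown that a stationary Gaussian channel attains it. It also does not cover schemes that check data rates against a known average SNR, or that replace private coins by verifiable ones, as in [9]. By Corollary 2, restoring the guarantee of [1] at its point of operation, on all Rayleigh channels, requires more than an alarm on timing.
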